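\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inter}{int}

\title{Cone-preserving State Feedback: Convex on the Lorentz Cone, NP-hard on Powers of Any Non-simplicial Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the design of a state feedback, free of sparsity constraints, which stabilizes a continuous-time linear system and leaves a given proper cone invariant. The plant has no direct terms, and its disturbance and output matrices are monotone with respect to self-dual cones. For the Lorentz cone, we show that a given H-infinity level is achievable if and only if a semidefinite program in one nonsymmetric matrix and one scalar is feasible. The program is a lossless relaxation of the set of closed-loop inverses. Among symmetric cones, we prove that such a relaxation exists for all plants only on the orthant and the Lorentz cone; on each of the others, the admissible gains may form a disconnected set. Lastly, for every non-simplicial proper cone, cone-preserving stabilization on products of copies of that cone is NP-hard. The same holds on the positive semidefinite cones.
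\end{abstract}

\section{Introduction} \label{sec:intro}
Positive systems, whose trajectories remain in the nonnegative orthant, owe much of their appeal to controller design. A stabilizing state feedback with a positive closed loop can be found by linear programming \cite{aitrami,rantzer}, and the smallest $H_\infty$ level over all such feedbacks by semidefinite programming \cite{tanaka}. Both results rely on a change of variables which works because a Metzler matrix stays Metzler when multiplied by a positive diagonal matrix.

A good part of the corresponding analysis has been carried over to other cones. On symmetric cones, the quadratic representation of a Jordan algebra replaces the diagonal matrix in the Lyapunov inequality \cite{gowda,papusha,dalin} and in the bounded real lemma \cite{shen}. Vladu \cite{vladu} showed that self-duality already makes the $H_\infty$ norm equal to the static gain. That paper also gives nonsymmetric certificates for this norm and suggests, by way of an example, that nonsymmetric variables could be of use in synthesis.

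Synthesis itself is less well understood, since the quadratic representation does not in general preserve the analogue of the Metzler property. For polyhedral cones, \cite{kawano} starts from conditions which are linear in the gain once an auxiliary vector is fixed, and \cite{chen} offers a choice between an exact nonlinear program and a conservative linear one. The closest work is \cite{lu}, which treats $H_\infty$ state feedback under cone invariance through a KYP lemma and an algorithm based on linear matrix inequalities (LMIs), with examples on the Lorentz cone; see also \cite{grussler} for systems preserving such cones. A problem with linear cost is solved in \cite{pates} under the assumption that certain sets have a minimum element in the cone order. To our knowledge, it has not been settled whether the exact convex $H_\infty$ synthesis of positive systems has a counterpart on other cones.

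We give three answers to this question, for unstructured state feedback and plants without direct terms. First, there is such a counterpart on the Lorentz cone. Its matrix variable is nonsymmetric and stands for the negative inverse of the closed-loop state matrix. These inverses form a nonconvex set, but we exhibit an explicit convex superset on which the optimal static gain is the same. Second, the orthant and the Lorentz cone are the only symmetric cones on which this convexification is always lossless, and the only ones on which the admissible gains always form a connected set. Third, consider a network in which the state of each node is confined to a fixed proper cone. Unless that cone is an orthant in suitable coordinates, stabilization is NP-hard, as is even a very coarse approximation of the optimal $H_\infty$ level. In contrast to the hardness results of \cite{blondel}, there is a single plant, the whole state is measured, and no bounds or sparsity pattern are prescribed for the gain.

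Section \ref{sec:prel} collects the background. The results are stated in Section \ref{sec:results}, illustrated in Section \ref{sec:example} and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusions} contains closing comments.

\section{Preliminaries} \label{sec:prel}
This section fixes notation and quotes the results on which we rely.

We write $\lVert \cdot \rVert$ for the Euclidean and spectral norms, and call $S$ a contraction if $\lVert S \rVert \leq 1$. For symmetric matrices, $\succeq$ is the semidefinite order. A cone $K \subseteq \R^n$ is proper if it is closed, convex and pointed with nonempty interior. Its dual is $K_* = \{y \mid y^T x \geq 0 \text{ for all } x \in K\}$. It is self-dual if $K = K_*$, symmetric if in addition its linear automorphisms act transitively on $\inter K$, and simplicial if it is linearly isomorphic to $\R^n_+$.

For vectors, $x \succeq_K 0$ and $x \succ_K 0$ stand for $x \in K$ and $x \in \inter K$. For matrices, $T \succeq_K 0$ stands for $TK \subseteq K$, and $T \succ_K 0$ for $T(K \setminus \{0\}) \subseteq \inter K$. A matrix $M$ is cross-positive on $K$ if $y^T M x \geq 0$ whenever $x \in K$, $y \in K_*$ and $y^T x = 0$. This holds in particular if $M + I \succeq_K 0$. On a product of cones, each off-diagonal block of a cross-positive matrix maps the corresponding factors into one another, as is seen by supporting $x$ and $y$ on different factors.

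\begin{lemma} \label{lem:basic} \cite{schneider,berman,vladu}
Let $K$ be a proper cone.
\begin{enumerate}
\item[(a)] $M$ is cross-positive on $K$ if and only if $e^{Mt} \succeq_K 0$ for all $t \geq 0$.
\item[(b)] A cross-positive $M$ is Hurwitz if and only if $Mp \prec_K 0$ for some $p \succ_K 0$, and if and only if $M$ is invertible with $-M^{-1} \succeq_K 0$.
\item[(c)] If $T \succ_K 0$, then the spectral radius of $T$ is a simple eigenvalue with an eigenvector in $\inter K$, and no other eigenvalue has an eigenvector in $K$.
\item[(d)] If $T \succeq_K 0$ and $Te \preceq_K te$ for some $e \succ_K 0$, then the spectral radius of $T$ is at most $t$.
\end{enumerate}
\end{lemma}

\begin{lemma} \label{lem:dc} \cite[Theorem 3]{vladu}
Let $K_w$, $K$, $K_z$ be self-dual proper cones with $EK_w \subseteq K$ and $CK \subseteq K_z$. If $M$ is Hurwitz and cross-positive on $K$, then $G(s) = C(sI - M)^{-1}E$ satisfies $\lVert G \rVert_\infty = \lVert G(0) \rVert$.
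\end{lemma}

With scalar input and output, the conclusion holds on any proper cone $K$, because the impulse response has constant sign.

For $n \geq 2$, put $J = \diag(1,-1,\dots,-1)$ and $\delta(x) = x^T J x$. The Lorentz cone is the symmetric cone $\Lo_n = \{x \in \R^n \mid x_1 \geq 0, \ \delta(x) \geq 0\}$.

\begin{lemma} \label{lem:sw} \cite{stern}
$M$ is cross-positive on $\Lo_n$ if and only if $M^T J + JM + \alpha J \succeq 0$ for some $\alpha \in \R$.
\end{lemma}

Such an $\alpha$ will be called a multiplier of $M$.

\begin{lemma} \label{lem:hild} \cite{hildebrand}
For $n \geq 2$, the condition $T \succeq_{\Lo_{n+1}} 0$ is equivalent to an LMI of size $n^2$ in $T$ and auxiliary variables.
\end{lemma}

Parrott's theorem says that a contractive block row and a contractive block column which agree on their overlap can be completed to a contraction. We use it in the following coordinate-free form.

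\begin{lemma} \label{lem:parrott} \cite{parrott}
Suppose that $UU^T \succeq VV^T$, $\lVert \eta \rVert \leq \lVert \xi \rVert$ and $U\eta = V\xi$. Then there is a contraction $S$ with $US = V$ and $S\xi = \eta$.
\end{lemma}

Our reductions start from two known hard problems.

\begin{lemma} \label{lem:np} \leavevmode
\begin{enumerate}
\item[(a)] \cite{arora,hastad} There are constants $0 < \beta_0 < \beta_1 < 1$ such that, for graphs with $m$ edges (parallel edges allowed), it is NP-hard to distinguish a maximum cut of at least $\beta_1 m$ from one of at most $\beta_0 m$.
\item[(b)] \cite{matsui} It is NP-hard to minimize the product of two coordinates over a rational polytope, given by inequalities, on which both are positive.
\end{enumerate}
\end{lemma}

\section{Results} \label{sec:results}
Throughout, the plant is
\begin{equation} \label{eq:sys}
\dot{x} = Ax + Bu + Ew, \qquad z = Cx,
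\end{equation}
with state $x \in \R^n$, control $u$, disturbance $w$ and output $z$. We call (\ref{eq:sys}) a plant on the proper cone $K$ if $EK_w \subseteq K$ and $CK \subseteq K_z$ for some self-dual proper cones $K_w$ and $K_z$. Nothing is assumed about $A$ and $B$.

\begin{definition}
A gain $F$ is admissible if $A + BF$ is Hurwitz and cross-positive on $K$. For such $F$, let $X_F = -(A+BF)^{-1}$ and let $G_F$ be the transfer function from $w$ to $z$ under $u = Fx$. The optimal level is
$$\gamma_* = \inf \{ \lVert G_F \rVert_\infty \mid F \text{ admissible} \}.$$
\end{definition}

If $K$ is self-dual, or if $w$ and $z$ are scalar, then $\lVert G_F \rVert_\infty = \lVert C X_F E \rVert$.

\subsection{Convex Synthesis} \label{subsec:convex}
Let the columns of $N$ be an orthonormal basis of $\ker B^T$. If this kernel is trivial, conditions involving $N$ are void. Our main result is the following.

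\begin{theorem} \label{thrm:lorentz}
Let (\ref{eq:sys}) be a plant on $\Lo_n$ and let $\gamma > 0$. The following are equivalent:
\begin{enumerate}
\item[(i)] There is an admissible gain $F$ with $\lVert G_F \rVert_\infty < \gamma$.
\item[(ii)] There are $\tau > 0$ and $X \in \R^{n \times n}$ such that $\lVert CXE \rVert < \gamma$ and
\begin{equation} \label{eq:sdp}
\begin{gathered}
N^T (AX + I) = 0, \qquad N^T \big( J + \tau (AJ + JA^T) \big) N \succeq 0, \\
\begin{pmatrix} X - \tau I & 0 \\ 0 & \tau \end{pmatrix} \succeq_{\Lo_{n+1}} 0.
\end{gathered}
\end{equation}
\end{enumerate}
In particular, an admissible gain exists if and only if (\ref{eq:sdp}) has a solution with $\tau > 0$.
\end{theorem}
\begin{proof}
Given in Section \ref{sec:proofs}.
\end{proof}

The constraints are jointly convex in $(X,\tau)$, and by Lemma \ref{lem:hild} they form a semidefinite program of size polynomial in the dimensions of the plant. We next determine how far this phenomenon reaches among symmetric cones.

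\begin{theorem} \label{thrm:class}
For a symmetric cone $K$, the following are equivalent:
\begin{enumerate}
\item[(i)] $K$ is linearly isomorphic to an orthant or to a Lorentz cone.
\item[(ii)] For every plant on $K$,
$$\gamma_* = \inf \big\{ \lVert CXE \rVert \mid X \in \operatorname{conv} \{ X_F \mid F \text{ admissible} \} \big\}.$$
\item[(iii)] For every pair $(A,B)$, the set of admissible gains is connected or empty.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Theorem \ref{thrm:lorentz} does not come from a change of variables: a feasible $X$ need not equal any $X_F$, see Subsection \ref{subsec:ex1}. The proof obtains a gain from a minimizer of a slightly perturbed objective, using at most one matrix completion. As the control is not penalized, approaching $\gamma_*$ may require large gains. Unlike the result of \cite{tanaka} on the orthant, the theorem does not cover sparsity constraints or direct terms.
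\end{remark}

\begin{remark}
On the symmetric cones excluded by Theorem \ref{thrm:class}, the admissible gains are in general not the continuous image of any convex set. No continuous change of variables can therefore turn the structured Lyapunov matrices of \cite{gowda,dalin,shen} into a convex parametrization of all admissible gains.
\end{remark}

\subsection{Hardness of Synthesis} \label{subsec:hard}
We now let the cone be $K^k = K \times \dots \times K$, corresponding to a network of $k$ nodes. The cone $K$ is fixed and need not be self-dual. The input consists of $k$ and a plant with rational entries. If $K$ is simplicial with rational generators, the existence of an admissible gain is decided by a linear program \cite{aitrami}.

\begin{theorem} \label{thrm:hard}
Let $K$ be any proper cone which is not simplicial.
\begin{enumerate}
\item[(a)] It is NP-hard to decide whether a plant on $K^k$ has an admissible gain.
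\item[(b)] For every $\varepsilon \in (0,1)$, it is NP-hard to distinguish plants on $K^k$ with $\gamma_* < 2^{-k^{1-\varepsilon}}$ from those with $\gamma_* > 1$. This holds even if $w$ and $z$ are scalar and $F = 0$ is admissible.
\end{enumerate}
\end{theorem}

\begin{corollary} \label{cor:psd}
Both statements of Theorem \ref{thrm:hard} hold with $K^k$ replaced by the cone of positive semidefinite $k \times k$ matrices over the real numbers, the complex numbers or the quaternions.
\end{corollary}

Together with Theorem \ref{thrm:lorentz}, this covers all four infinite families of irreducible symmetric cones. Moreover, the two cones of Theorem \ref{thrm:class} cannot be combined.

\begin{theorem} \label{thrm:one}
Deciding whether a plant on $\Lo_3 \times \R^k_+$ has an admissible gain is NP-hard under Turing reductions.
\end{theorem}
\begin{proof}
All three results are proved in Section \ref{sec:proofs}.
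\end{proof}

\begin{remark}
Controller dynamics do not help if the closed loop is to preserve a product cone. Suppose that $\dot{\zeta} = A_c \zeta + B_c x$, $u = C_c \zeta + D_c x$ gives a Hurwitz matrix $M$ which is cross-positive on $K \times K_c$, with $K_c$ proper. By Lemma \ref{lem:basic}(b), $A_c$ is Hurwitz and $-A_c^{-1} \succeq_{K_c} 0$, so $F = D_c - C_c A_c^{-1} B_c$ makes $A + BF$ cross-positive. Since $-(A+BF)^{-1}$ is the upper left block of $-M^{-1}$, it preserves $K$. Thus $F$ is admissible and yields the same static gain.
\end{remark}

\section{Illustrative Examples} \label{sec:example}
The first example applies Theorem \ref{thrm:lorentz}. The second appends one scalar state to it and is used in the proof of Theorem \ref{thrm:class}.

\subsection{An Optimal Controller on the Lorentz Cone} \label{subsec:ex1}
On $\Lo_3$, consider
\begin{equation} \label{eq:ex}
\dot{x}_1 = u_1 + w, \qquad \dot{x}_2 = u_2, \qquad \dot{x}_3 = -x_3,
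\end{equation}
with $z = 5x_1 + 4x_2$. The second constraint in (\ref{eq:sdp}) reads $\tau \geq 1/2$. Testing the third on the vectors $(1,0,0,1)$ and $(5,4,0,-3)$ of $\Lo_4$ gives $C(X - \tau I)E \geq 3\tau$. Hence $CXE \geq 8\tau \geq 4$. The feedback
$$u_1 = -x_1 - \tfrac12 x_2, \qquad u_2 = -\tfrac12 x_1 - x_2$$
gives a Hurwitz closed loop with multiplier $2$ and static gain $4$. It is therefore optimal.

Two other admissible gains $F_\pm$ are given by
\begin{equation} \label{eq:pm}
u_1 = 2x_1 \mp 3x_2, \qquad u_2 = \pm 3x_1 - 4x_2.
\end{equation}
Indeed, $A + BF_\pm + I$ is the map $x \mapsto 3(x_1 \mp x_2)(1,\pm 1,0)$, which is nilpotent and preserves $\Lo_3$. The mean of $F_+$ and $F_-$ is not stabilizing. The mean of $X_{F_+}$ and $X_{F_-}$ is $\diag(4,-2,1)$. By convexity it satisfies (\ref{eq:sdp}) for some $\tau > 0$, although its negative inverse is unstable.

\subsection{A Disconnected Set of Admissible Gains} \label{subsec:ex2}
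Append to (\ref{eq:ex}) the equation
$$\dot{x}_4 = 3x_1 - 4x_3 - x_4 + u_1 + w,$$
and take $K_0 = \Lo_3 \times \R_+$ and $z = x$. Thus $E = (1,0,0,1)^T \succ_{K_0} 0$. For the gains (\ref{eq:pm}), the last row of $A + BF_\pm + I$ is $(5, \mp 3, -4, 0)$. This matrix is again nilpotent and preserves $K_0$, so both gains remain admissible. Their steady states are $X_{F_\pm}E = (4, \pm 3, 0, 12)^T$.

We claim that for every admissible $F$, the vector $p = X_F E$ satisfies
\begin{equation} \label{eq:gap}
|p_2| \geq 1/3.
\end{equation}
Write $u_1 = \sum_i g_i x_i$. The off-diagonal blocks of $A + BF$ show that $g_4 \geq 0$ and $(3 + g_1, g_2, g_3 - 4) \in \Lo_3$, whence $|g_2| \leq 3 + g_1$ and $g_1 + g_3 \geq 1$. Cross-positivity with $x = (1,0,-1,0)$ and $y = (1,0,1,0)$ gives $g_1 - g_3 \geq -1$. Therefore $g_1 \geq 0$.

The vector $p$ lies in $K_0$, and $(A+BF)p = -E$ gives
$$p_3 = 0, \qquad p_4 = 3p_1, \qquad g_1 p_1 + g_2 p_2 + g_4 p_4 = -1.$$
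In particular $X_F E \preceq_{K_0} 3p_1 E$. The equation $\dot{x}_3 = -x_3$ makes $1$ an eigenvalue of $X_F$, so $p_1 \geq 1/3$ by Lemma \ref{lem:basic}(d). It follows that $(3 + g_1)|p_2| \geq |g_2 p_2| \geq 1 + g_1/3$, which is (\ref{eq:gap}). As $p_2$ is continuous in $F$ and takes both signs, the admissible gains form a disconnected set.

\section{Proofs} \label{sec:proofs}
We begin with the Lorentz cone and abbreviate $\Lo = \Lo_n$. If $X = -M^{-1}$ and $Y = \alpha X - I$, then expanding both sides gives
\begin{equation} \label{eq:id}
Y^T J Y - J = \alpha X^T (M^T J + JM + \alpha J) X.
\end{equation}
For $\alpha > 0$, let $\Y(\alpha)$ be the set of matrices $Y \succeq_\Lo 0$ such that
$$N^T \big( A(Y+I) + \alpha I \big) = 0, \qquad \delta(Yx) \geq \delta(x) \ \text{ for all } x \in \Lo.$$
Let $\Y_1(\alpha)$ be the subset on which the last inequality holds for all $x \in \R^n$.

Note that $(x,s) \in \Lo_{n+1}$ precisely when $x \in \Lo$ and $s^2 \leq \delta(x)$. With $\alpha = 1/\tau$, the constraints (\ref{eq:sdp}) therefore say that $\alpha X - I \in \Y(\alpha)$ and
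\begin{equation} \label{eq:alpha}
N^T (AJ + JA^T + \alpha J) N \succeq 0.
\end{equation}
The same observation shows that $\Y(\alpha)$ is closed and convex. The next two lemmas identify $\Y_1(\alpha)$ with the closed loops having multiplier $\alpha$, up to closure.

\begin{lemma} \label{lem:nec}
If $F$ is admissible on $\Lo$ and $\alpha$ is a multiplier of $A + BF$, then $\alpha > 0$, (\ref{eq:alpha}) holds and $\alpha X_F - I \in \Y_1(\alpha)$.
\end{lemma}
\begin{proof}
Put $M = A + BF$ and $Y = \alpha X_F - I$. Since $N^T M = N^T A$, the linear constraint on $Y$ holds, and a congruence of the multiplier inequality with $JN$ gives (\ref{eq:alpha}). Let $x \succ_\Lo 0$ and $p = X_F x \in \Lo \setminus \{0\}$. The multiplier inequality evaluated at $p$ gives $\alpha \delta(p) \geq 2p^T J x > 0$, so $\alpha > 0$. By (\ref{eq:id}), $Y^T J Y \succeq J$, and thus $Yx \in \pm \inter \Lo$. The sign is positive, because $p^T J Y x = \alpha \delta(p) - p^T J x > 0$. Hence $Y \succeq_\Lo 0$.
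\end{proof}

\begin{lemma} \label{lem:param}
Let $\alpha > 0$ satisfy (\ref{eq:alpha}), and let $\mathcal{F}_\alpha$ be the set of admissible gains $F$ for which $\alpha$ is a multiplier of $A + BF$.
\begin{enumerate}
\item[(a)] If $e \succ_\Lo 0$, $y \in \Lo$, $\delta(y) \geq \delta(e)$ and $N^T(A(y+e) + \alpha e) = 0$, then $Ye = y$ for some $Y \in \Y_1(\alpha)$.
\item[(b)] $\mathcal{F}_\alpha$ is connected or empty, and $\{\alpha X_F - I \mid F \in \mathcal{F}_\alpha\}$ is dense in $\Y_1(\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the classical Potapov--Ginzburg transform, see \cite{azizov}. Let $\Pi_\pm = (I \pm J)/2$ and
$$U = N^T (A + \alpha \Pi_+), \qquad V = -N^T (A + \alpha \Pi_-).$$
Then $UU^T - VV^T = \alpha N^T (AJ + JA^T + \alpha J) N \succeq 0$. Given $x, y \in \R^n$, exchange their first coordinates to obtain $\xi = \Pi_+ y + \Pi_- x$ and $\eta = \Pi_+ x + \Pi_- y$. We have
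\begin{equation} \label{eq:swap}
\delta(y) - \delta(x) = \lVert \xi \rVert^2 - \lVert \eta \rVert^2, \qquad N^T \big( A(x+y) + \alpha x \big) = U\eta - V\xi.
\end{equation}
For $S_{11} \neq 0$, put $\Psi(S) = (\Pi_+ + \Pi_- S)(\Pi_+ S + \Pi_-)^{-1}$. Then $\eta = S\xi$ if and only if $y = \Psi(S)x$. Further, $\Psi(S)_{11} = 1/S_{11}$, and $\Psi$ is an involution because the exchange is one.

A matrix $Y$ with $Y^T J Y \succeq J$ maps the connected set $\inter \Lo$ into $\inter \Lo$ or into $-\inter \Lo$, according to the sign of $Y_{11}$. By (\ref{eq:swap}), $\Psi$ is therefore a homeomorphism from the convex set
$$\mathcal{S} = \{ S \mid \lVert S \rVert \leq 1, \ US = V, \ S_{11} > 0 \}$$
onto $\Y_1(\alpha)$.

(a) Form $(\xi,\eta)$ from the pair $(e,y)$. By (\ref{eq:swap}) and Lemma \ref{lem:parrott}, there is a contraction $S$ with $US = V$ and $S\xi = \eta$. Write $e = (e_1, \bar{e})$, so that $\xi = (y_1, \bar{e})$ and $\eta_1 = e_1$. The first row of $S\xi = \eta$ gives $S_{11} y_1 \geq e_1 - \lVert \bar{e} \rVert > 0$. Thus $S \in \mathcal{S}$, and $Y = \Psi(S)$ is as required.

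(b) Suppose that $Y \in \Y_1(\alpha)$ and that $Y + I$ is invertible. Then $M = -\alpha (Y+I)^{-1}$ satisfies $N^T M = N^T A$, so $M = A + BF$ for some $F$. It has multiplier $\alpha$ by (\ref{eq:id}), and it is Hurwitz since $-M^{-1} \succeq_\Lo 0$. Now $\Psi(S) + I = (I + S)(\Pi_+ S + \Pi_-)^{-1}$. Together with Lemma \ref{lem:nec}, this shows that
$$\{\alpha X_F - I \mid F \in \mathcal{F}_\alpha\} = \Psi(\mathcal{S}'), \qquad \mathcal{S}' = \{S \in \mathcal{S} \mid I + S \text{ invertible}\}.$$

Let $S_0$ and $S_1$ be contractions with $I + S_1$ invertible, and let $0 < t \leq 1$. By strict convexity of the Euclidean norm, $(1-t)S_0 v + tS_1 v = -v$ forces $S_1 v = -v$. Hence $I + (1-t)S_0 + tS_1$ is invertible. In particular $\mathcal{S}'$ is convex, so the matrices $A + BF$ with $F \in \mathcal{F}_\alpha$ form a connected set. So does $\mathcal{F}_\alpha$, which is homeomorphic to the product of this set with the space $\{F \mid BF = 0\}$.

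Letting $t \to 0$, we also see that $\mathcal{S}'$ is dense in $\mathcal{S}$, provided that some contraction $S_1$ has $US_1 = V$ and $I + S_1$ invertible. To construct one, set $P = NN^T$, $H = (A + \frac{\alpha}{2} I)J$ and
$$W = J \big( PH - (I-P)H^T P \big) J.$$
Then $W + W^T = JP(H + H^T)PJ \succeq 0$ by (\ref{eq:alpha}). The Cayley transform $S_1 = (\frac{\alpha}{2} I - W)(\frac{\alpha}{2} I + W)^{-1}$ is thus a contraction with $I + S_1$ invertible. Finally,
$$(U+V)W = \alpha N^T J W = \alpha N^T (A + \tfrac{\alpha}{2} I) = \tfrac{\alpha}{2}(U - V),$$
which rearranges to $US_1 = V$.
\end{proof}

\begin{proof} \textbf{Theorem \ref{thrm:lorentz}}

\underline{$(i) \Rightarrow (ii)$}: Take $X = X_F$ and $\tau = 1/\alpha$ for a multiplier $\alpha$, and apply Lemmas \ref{lem:dc}, \ref{lem:sw} and \ref{lem:nec}.

\underline{$(ii) \Rightarrow (i)$}: Fix $\alpha = 1/\tau$. By self-duality, $E^T \Lo \subseteq K_w$ and $C^T K_z \subseteq \Lo$, so $EE^T$ and $C^T C$ preserve $\Lo$. For $\epsilon > 0$, the matrices
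$$Q = C^T C + \epsilon (I + \Pi_+), \qquad R = EE^T + \epsilon (I + \Pi_+)$$
are then positive definite and satisfy $Q, R \succ_\Lo 0$. Writing $Z = Y + I$, define
$$\varphi(Y) = \lVert Q^{1/2} Z R^{1/2} \rVert^2 \geq \lVert CZE \rVert^2.$$
Choose $\epsilon$ so small that $\varphi(\alpha X - I) < \alpha^2 \gamma^2$. Being coercive, $\varphi$ attains its minimum $\varphi_* < \alpha^2 \gamma^2$ over $\Y(\alpha)$ at some $Y_*$. We shall show that the value $\varphi_*$ is also attained on $\Y_1(\alpha)$. Lemma \ref{lem:param}(b) then yields an admissible $F$ with $\lVert CX_F E \rVert < \gamma$, and (i) follows from Lemma \ref{lem:dc}.

For each $Y \in \Y(\alpha)$, both $Z$ and $Z^T$ map $\Lo \setminus \{0\}$ into itself. Hence $RZ^T QZ \succ_\Lo 0$, and the spectral radius of this matrix is $\varphi(Y)$. By Lemma \ref{lem:basic}(c), there is an $e \succ_\Lo 0$ with
$$R Z_*^T Q Z_* e = \varphi_* e, \qquad e^T R^{-1} e = 1,$$
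where $Z_* = Y_* + I$, and $\varphi_*$ is a simple eigenvalue of the similar symmetric matrix $R^{1/2} Z_*^T Q Z_* R^{1/2}$. Consequently, $\varphi$ is differentiable at $Y_*$ with derivative $D \mapsto 2c^T D e$, where $c = QZ_* e$. Put $y_* = Y_* e$. Since $\Y(\alpha)$ is convex, optimality gives
\begin{equation} \label{eq:opt}
c^T (Ye - y_*) \geq 0 \qquad \text{for all } Y \in \Y(\alpha).
\end{equation}
There are now two cases.

Suppose that $\delta(y_*) = \delta(e)$. The quadratic form $\delta(Y_* x) - \delta(x)$ is nonnegative on $\Lo$ and vanishes at the interior point $e$. A quadratic form with a local minimum is positive semidefinite, so $Y_* \in \Y_1(\alpha)$.

Suppose instead that $\delta(y_*) > \delta(e)$. If $N^T A d = 0$, then $y = y_* + td$ satisfies the hypotheses of Lemma \ref{lem:param}(a) for all small $t$ of either sign, and (\ref{eq:opt}) gives $c^T d = 0$. Hence $c = A^T N \nu$ for some $\nu$. The linear constraint now implies that $Z^T c = -\alpha N \nu$ is the same vector for every $Y \in \Y(\alpha)$. By Lemma \ref{lem:param}(a), choose $Y \in \Y_1(\alpha)$ with $Ye = y_*$. Then
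$$RZ^T QZe = RZ^T c = RZ_*^T c = \varphi_* e.$$
As $e \succ_\Lo 0$, Lemma \ref{lem:basic}(c) shows that $\varphi(Y) = \varphi_*$.

The last statement of the theorem is the case $C = 0$.
\end{proof}

The remaining proofs move plants from one cone to another. Call $K_0$ a retract of $K$ if there are linear maps $\iota$ and $\pi$ with $\iota K_0 \subseteq K$, $\pi K \subseteq K_0$ and $\pi \iota = I$. The lift of a plant on $K_0$ is the following plant on $K$:
$$\hat{A} = \iota (A + I) \pi - I, \qquad \hat{B} = \iota B, \qquad \hat{E} = \iota E, \qquad \hat{C} = C\pi.$$

\begin{lemma} \label{lem:lift}
If $\hat{F}$ is admissible for the lift, then $\hat{F}\iota$ is admissible for the original plant and gives the same transfer function. If $F$ is admissible for the original plant and $A + BF + I \succeq_{K_0} 0$, then $F\pi$ is admissible for the lift.
\end{lemma}
\begin{proof}
With $\hat{M} = \hat{A} + \hat{B}\hat{F}$ and $M = A + B\hat{F}\iota$, we have $\hat{M}\iota = \iota M$. Thus $e^{Mt} = \pi e^{\hat{M}t} \iota$, and the first claim follows from Lemma \ref{lem:basic}(a). For $\hat{F} = F\pi$, we have $\hat{M} + I = \iota (M + I) \pi \succeq_K 0$, and every eigenvalue of $\hat{M}$ is either $-1$ or an eigenvalue of $M$.
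\end{proof}

\begin{proof} \textbf{Theorem \ref{thrm:class}}

Conditions (ii) and (iii) are unaffected by a change of state coordinates, so in (i) we may take $K = \Lo$ or $K = \R^n_+$.

\underline{The Lorentz cone}: The solutions $(X,\tau)$ of (\ref{eq:sdp}) with $\tau > 0$ form a convex set in which every $X_F$ occurs. Thus (ii) follows from Theorem \ref{thrm:lorentz}.

For (iii), let $F_0$ and $F_1$ be admissible, with multipliers $\alpha_0 \leq \alpha_1$. Every $\alpha \in [\alpha_0,\alpha_1]$ is positive and satisfies (\ref{eq:alpha}). For $e \succ_\Lo 0$, the vector $y = \alpha X_{F_0} e - e$ meets the hypotheses of Lemma \ref{lem:param}(a), because $y \succeq_\Lo \alpha_0 X_{F_0} e - e$ and $\delta$ is increasing on $\Lo$. By Lemma \ref{lem:param}, $\mathcal{F}_\alpha$ is therefore nonempty and lies in a single component of the set of admissible gains. If $F \in \mathcal{F}_\alpha$ and $i \in \{0,1\}$, then for small $t \geq 0$ the gain $(1-t)F + tF_i$ is still stabilizing and has multiplier $(1-t)\alpha + t\alpha_i$. The component is thus locally constant in $\alpha \in [\alpha_0,\alpha_1]$, so it contains both $F_0$ and $F_1$.

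\underline{The orthant}: We use the change of variables of \cite{aitrami} and a rank-one argument in the manner of \cite{tanaka}. The pairs $(D, FD)$, with $D$ positive diagonal and $A + BF$ Metzler, form a convex set. The additional requirement $(A + BF)D\mathbf{1} < 0$ preserves convexity and selects exactly the admissible gains. This proves (iii).

For (ii), let $X = \sum_i \theta_i X_{F_i}$ be a convex combination with $\lVert CXE \rVert < \gamma$. We must find an admissible gain with level below $\gamma$. Observe first that for each $e > 0$ there is an $F$ such that
\begin{equation} \label{eq:steady}
A + BF \text{ is Metzler}, \qquad (A + BF)Xe = -e.
\end{equation}
Indeed, take $D_i = \diag(X_{F_i} e)$ and $F = (\sum_i \theta_i F_i D_i)(\sum_i \theta_i D_i)^{-1}$.

Add $\epsilon (I + \mathbf{1}\mathbf{1}^T)$ to $C^T C$ and $EE^T$ to obtain positive definite, entrywise positive matrices $Q$ and $R$ with $\lVert Q^{1/2} X R^{1/2} \rVert < \gamma$. For $M = A + BF$ Metzler and $D$ positive diagonal, set
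$$\Gamma = MD + DM^T + R + \gamma^{-2} DQD.$$
If some $\Gamma \prec 0$, we are done by the bounded real lemma. Suppose not. As $\Gamma$ is matrix convex in $(D,FD)$, separation gives a nonzero $W \succeq 0$ with $\operatorname{tr}(W\Gamma) \geq 0$ for all $\Gamma$. Put $q_i = \sqrt{W_{ii}}$. Each $\Gamma$ is Metzler and $W_{ij} \leq q_i q_j$, so $q^T \Gamma q \geq 0$.

Now take $e = Rq > 0$, $p = Xe > 0$ and $F$ as in (\ref{eq:steady}), and choose $D$ with $(Dq)_i = p_i$ whenever $q_i > 0$. Then $0 \leq Dq \leq p$. Also $q^T M D q \leq q^T M p = -q^T R q$, because $(M^T q)_i \geq 0$ whenever $q_i = 0$. Hence
$$0 \leq q^T \Gamma q \leq -q^T R q + \gamma^{-2} \lVert Q^{1/2} X R q \rVert^2 < 0,$$
a contradiction.

\underline{All other symmetric cones}: We show that both (ii) and (iii) fail, using standard facts from \cite[Chapters III and IV]{faraut}. The cone $K$ is the cone of squares of a Euclidean Jordan algebra. Fix a Jordan frame $c_1, \dots, c_r$. Since $K$ is not simplicial, some off-diagonal Peirce space is nonzero. After renumbering, there is thus a $v$ with $c_1 \circ v = c_2 \circ v = v/2$ and $v \circ v = c_1 + c_2$. Since $K$ is not a Lorentz cone, $r \geq 3$. The map
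$$\iota x = x_1 (c_1 + c_2) + x_2 v + x_3 (c_1 - c_2) + x_4 (c_3 + \dots + c_r)$$
is injective, and its range is a subalgebra whose cone of squares is $\iota K_0$, with $K_0 = \Lo_3 \times \R_+$. This cone is self-dual within the subalgebra, so orthogonal projection onto the subalgebra maps $K$ into it. Hence $K_0$ is a retract of $K$, with $\pi$ the pseudoinverse of $\iota$.

Lift the plant of Subsection \ref{subsec:ex2}. By Lemma \ref{lem:lift}, the vector $p = \hat{C} X_{\hat{F}} \hat{E}$ satisfies (\ref{eq:gap}) for every admissible $\hat{F}$, and the admissible gains $F_\pm \pi$ give $p_2 = \pm 3$. So (iii) fails.

Let $\Theta$ equal $-I$ on the Peirce $\frac12$-space of $c_1$ and $I$ on its orthogonal complement. This is an orthogonal automorphism of $K$. It satisfies $\Theta \iota = \iota \Sigma$ and $\pi \Theta = \Sigma \pi$, where $\Sigma = \diag(1,-1,1,1)$. Moreover, $\Sigma A \Sigma = A$, $\Sigma B = B \diag(1,-1)$ and $\Sigma E = E$. If $\hat{F}$ is admissible with static gain $p$, it follows that $\hat{F}' = \diag(1,-1) \hat{F} \Theta$ is admissible with static gain $\Sigma p$. The mean $X$ of $X_{\hat{F}}$ and $X_{\hat{F}'}$ then has
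$$\lVert \hat{C} X \hat{E} \rVert^2 = \lVert p \rVert^2 - p_2^2 \leq \lVert p \rVert^2 - 1/9.$$
The square of the infimum in (ii) is therefore at most $\gamma_*^2 - 1/9$, and (ii) fails.
\end{proof}

We turn to hardness. For a proper cone $K \subseteq \R^d$ and $g \in \R^d$, define
$$h(x) = \min \{ f^T x \mid f \in K_*, \ f - g \in K_* \}, \qquad x \succ_K 0.$$
The minimum is attained because $x$ is interior. The function $h$ is nonnegative, concave and positively homogeneous, hence superadditive. It is the dual form of the Riesz--Kantorovich formula \cite{aliprantis}. The next lemma expresses the absence of a minimum element of the kind assumed in \cite{pates}.

\begin{lemma} \label{lem:lattice}
If $K$ is not simplicial, there are a rational $g$ and rational $v_1, v_2 \succ_K 0$ with $h(v_1 + v_2) > h(v_1) + h(v_2)$.
\end{lemma}
\begin{proof}
If $h$ is additive on $\inter K$, then $h(x) = f_*^T x$ for some $f_*$. By the definition of $h$, this $f_*$ is the least upper bound of $0$ and $g$ in the order given by $K_*$. Were this so for every $g$, that order would be a lattice order. By Yudin's theorem \cite{aliprantis}, a proper cone inducing a lattice order is simplicial, so $K_*$ and $K$ would be simplicial. Thus the strict inequality holds for some real $g$, $v_1$, $v_2$.

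It survives rational approximation, as $h$ is jointly continuous in $(g,x)$. Indeed, $h$ is concave in $x$. Further, for $\ell \in \inter K_*$, changing $g$ by a vector between $-\epsilon \ell$ and $\epsilon \ell$ in the order of $K_*$ changes $h(x)$ by at most $\epsilon \ell^T x$.
\end{proof}

We now encode concave minimization as a synthesis problem. Let $b \geq 0$, and suppose that $\mathcal{T} = \{a \geq 0 \mid a - b \in \operatorname{range} H\}$ is bounded. Let $W_j$ be finitely many matrices with columns in $K$ and $W_j \mathcal{T} \subseteq \inter K$. Put
$$\Phi = \min_{a \in \mathcal{T}} \sum_j h(W_j a).$$
For $\theta > 0$, a \emph{stage} is the plant
\begin{equation} \label{eq:stage}
\begin{aligned}
\dot{\sigma} &= -\sigma + w, & \dot{a} &= -a + b\sigma + Hu_0, & \dot{x}_j &= -x_j + W_j a, \\
\dot{r}_j &= -r_j + u_j, & \dot{s}_j &= -s_j + u_j - g^T x_j, & z &= \theta \textstyle\sum_j r_j.
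\end{aligned}
\end{equation}
Its cone has one factor $K$ for each $x_j \in \R^d$ and one factor $\R_+$ for each remaining scalar state. A \emph{chain} of length $l$ consists of $l$ stages in series. The \emph{ring} is one stage with its first equation replaced by $\dot{\sigma} = -\sigma + w + z$. In both cases, the feedback may use all states.

\begin{lemma} \label{lem:gadget}
The chain has $\gamma_* = (\theta \Phi)^l$, and the ring has an admissible gain if and only if $\theta \Phi < 1$. The same is true of their lifts.
\end{lemma}
\begin{proof}
Let $F$ be admissible, and consider the steady state for $w = 1$, which lies in the cone. Fix a stage and an index $j$, and let $f^T$ be the block of $F$ from $x_j$ to $u_j$. The off-diagonal blocks in the row of $r_j$ show that $u_j$ depends nonnegatively on every factor other than $r_j$; in particular, $f \in K_*$. Those in the row of $s_j$ show that $u_j$ depends nonnegatively on $r_j$ too, and that $f - g \in K_*$. In the steady state, therefore, $r_j = u_j \geq f^T x_j$.

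If $\sigma > 0$, then $a/\sigma \in \mathcal{T}$ and $x_j = W_j a$, so $r_j \geq h(W_j a)$. The output of the stage thus satisfies $z \geq \theta \Phi \sigma$, an inequality which is trivial for $\sigma = 0$. For the chain, this gives a static gain of at least $(\theta \Phi)^l$. For the ring, it gives $\sigma = 1 + z \geq 1 + \theta \Phi \sigma$, and so $\theta \Phi < 1$.

Conversely, let $a_* = b + Hv$ attain $\Phi$ and let $f_j$ attain $h(W_j a_*)$. In every stage, use $u_0 = v\sigma$ and $u_j = f_j^T x_j$. Then $T = A + BF + I$ preserves the cone. For the chain, $T$ is nilpotent and the static gain is $(\theta \Phi)^l$. For the ring, following the cycle $\sigma \to a \to x \to r \to \sigma$ shows that each nonzero eigenvalue $\lambda$ of $T$ satisfies $\lambda^4 = \theta \Phi$. Hence $T - I$ is Hurwitz if $\theta \Phi < 1$. Since $T$ preserves the cone, Lemma \ref{lem:lift} carries both directions over to the lifts.
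\end{proof}

\begin{proof} \textbf{Theorem \ref{thrm:hard}}

Fix $g$, $v_1$, $v_2$ as in Lemma \ref{lem:lattice}. Put $h_0 = h(v_1 + v_2)$ and $\Delta = h_0 - h(v_1) - h(v_2)$, so that $0 < \Delta \leq h_0$. With $\beta_0, \beta_1$ from Lemma \ref{lem:np}(a), fix a rational $\rho$ such that
$$0 < h_0 - \Delta \beta_1 < \rho < h_0 - \Delta \beta_0.$$
Fix also a rational $\ell \in K_*$ with $\ell^T v_1 = 1$. The maps $t \mapsto tv_1$ and $x \mapsto \ell^T x$ make $\R_+$ a retract of $K$, so chains and rings with rational data lift to rational plants on a power of $K$. All of these constants depend on $K$ only.

Given a graph with $\nu$ vertices and $m$ edges, let $\mathcal{T} = \{(t, \mathbf{1} - t) \mid t \in [0,1]^\nu\}$. For each edge, and for each of the two orderings $(i,j)$ of its endpoints, introduce a node $x_{ij}$ with
$$W_{ij}(t,t') = (t_i + t'_j) v_1 + (t'_i + t_j) v_2.$$
By concavity, $\Phi$ is attained at some $t \in \{0,1\}^\nu$. At such a point, an edge contributes $2h_0$ if $t_i = t_j$, and $2h(v_1) + 2h(v_2) = 2h_0 - 2\Delta$ otherwise. Thus
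$$\Phi = 2mh_0 - 2\Delta \mu,$$
where $\mu$ is the size of a maximum cut. Take $\theta = 1/(2m\rho)$ and let $\kappa = (h_0 - \Delta \beta_1)/\rho < 1$. If $\mu \geq \beta_1 m$, then $\theta \Phi \leq \kappa$. If $\mu \leq \beta_0 m$, then $\theta \Phi > 1$. Lemma \ref{lem:gadget}, applied to the ring, now proves (a).

For (b), note that a stage has $k_0 = 1 + 2\nu + 6m$ factors. Use a chain of length $l = k_0^q$, where $q$ is a fixed integer with $(q+1)(1-\varepsilon) < q$. Then $k = k_0^{q+1}$ and $k^{1-\varepsilon} = o(l)$. For all sufficiently large graphs, the two cases give $\gamma_* \leq \kappa^l < 2^{-k^{1-\varepsilon}}$ and $\gamma_* > 1$, respectively.

Finally, fix a rational $f_0 \in K_* \cap (g + K_*)$. The gain given by $u_0 = 0$ and $u_j = f_0^T x_j$ makes $A + BF + I$ nilpotent and cone-preserving, so it lifts to an admissible gain. Absorbing that gain into the state matrix leaves $\gamma_*$ unchanged and makes $F = 0$ admissible.
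\end{proof}

\begin{proof} \textbf{Corollary \ref{cor:psd}}

Let $K$ be the cone of real positive semidefinite $2 \times 2$ matrices, which is not simplicial. Then $K^k$ is a retract of each of the three semidefinite cones of order $2k$: let $\iota$ place the $k$ blocks on the diagonal, and let $\pi$ extract the real parts of the diagonal blocks. Both maps are rational in the matrix entries. Lift the chains and rings of the previous proof to this cone and apply Lemma \ref{lem:gadget}. The change from $k$ to $2k$ does not affect the estimate $k^{1-\varepsilon} = o(l)$.
\end{proof}

\begin{proof} \textbf{Theorem \ref{thrm:one}}

Take an instance of the problem in Lemma \ref{lem:np}(b). Let $a$ consist of the two coordinates in the objective, followed by the slacks of all the inequalities. The polytope then takes the form $\mathcal{T}$, with a rational $b \in \mathcal{T}$ found by linear programming, and $a_1, a_2 > 0$ on $\mathcal{T}$.

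Use a single node with $K = \Lo_3$, $g = (0,0,1)$ and $Wa = (a_1 + a_2, a_1 - a_2, 0)$. The constraints defining $h(Wa)$ are weakest for $f_3 = 1/2$, where they read $f_1 \geq 0$ and $(f_1 + f_2)(f_1 - f_2) \geq 1/4$. Since $f^T W a = (f_1 + f_2)a_1 + (f_1 - f_2)a_2$, the inequality between the arithmetic and geometric means gives $h(Wa) = \sqrt{a_1 a_2}$. Thus $\Phi^2 = \min_{\mathcal{T}} a_1 a_2$.

The ring is a plant on $\Lo_3 \times \R^k_+$, and it has an admissible gain if and only if $\Phi < 1/\theta$. By concavity, $\Phi^2$ is attained at a vertex, so it is a rational number of polynomial size. Bisection on $1/\theta$ therefore determines it with polynomially many queries.
\end{proof}

\section{Conclusions} \label{sec:conclusions}
Earlier work attributes the static gain property of positive systems to the self-duality of the orthant, and their diagonal certificates to its symmetry. The present results show that neither structure suffices for synthesis. For networks of identical nodes, tractable stabilization requires a lattice order unless $\mathrm{P} = \mathrm{NP}$. Exact convex synthesis nevertheless survives on a single Lorentz cone, where the static gain theorem of \cite{vladu} and a contractive completion take the place of diagonal scaling.

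Several questions remain. We have not determined the complexity on symmetric cones of bounded rank and growing dimension, such as $\Lo_n \times \Lo_n$, where Theorem \ref{thrm:class} applies but our reductions do not. Nor have we treated sparsity constraints, direct terms or output feedback on the Lorentz cone.

\end{document}
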